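# HOW FAR THE RATE $k^{-1/3}$ CAN BE IMPROVED WHEN A FIRST-ORDER HAMMERSTEIN SYSTEM IS IDENTIFIED FROM UNORDERED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

Haar estimates of a Hammerstein nonlinearity make almost no use of the time order of the $k$ measurements, and converge at the rate $k^{-1/3}$. The best rate available without that order is determined, up to a logarithm, for first-order dynamics and nonlinearities of bounded variation that satisfy a non-flatness condition. If the external noise level $\sigma$ is at most a small multiple of $k^{-1/3}$, a comparison of two Haar histograms has error $O(\sigma+1/k)$ outside a set of small prescribed measure. The pole may be unknown and the noise arbitrarily correlated. A nearly matching lower bound is proved for white Gaussian noise. With no external noise and a known nonzero pole, every piecewise-Lipschitz nonlinearity is recovered in polynomial time with error $o(1/k)$, in probability, at almost every point.

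**Keywords:** Hammerstein system, nonparametric identification, Haar expansion, unordered data, minimax lower bound.

## 1. Introduction

The usual nonparametric approach replaces a Hammerstein system by a memoryless one. The contribution of past inputs is treated as an additional disturbance, the *system noise*, and a regression function is fitted to the input-output pairs (Greblicki and Pawlak, 1986; 2008). The resulting algorithms largely ignore time:

- the batch Haar estimate (Pawlak and Hasiewicz, 1998) is unchanged by any permutation of the pairs;
- the semi-recursive estimate of Śliwiński, Hasiewicz and Wachel (2013) is unchanged by permutations within the $O(\log k)$ periods in which its scale is constant.

The latter authors obtain the rate $k^{-1/3}$ for piecewise-Lipschitz nonlinearities and describe it as the best possible, referring to Stone (1980). Stone's bound assumes an independent disturbance, whereas the system noise is generated by the record itself. Given the time order and the dynamics, one can try to filter it out. We ask whether it is an obstacle for algorithms that see only the cloud of pairs.

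We answer this question for the impulse responses $\{\lambda^i\}$ used in the experiments of that paper.

1. For non-flat nonlinearities of bounded variation and noise level $\sigma\le ck^{-1/3}$, the unordered pairs determine the pole, and the nonlinearity outside a small set, to within $O(\sigma+1/k)$. This holds uniformly over the class (Theorem 1).
2. If $\sigma=0$ and the pole is known, a polynomial-time algorithm has error $o(1/k)$ in probability at almost every point, for each piecewise-Lipschitz nonlinearity, including quantizers (Theorem 2).
3. Under white Gaussian noise, the rate $1/k+\min\{\sigma,k^{-1/3}\}$ cannot be improved uniformly, apart from logarithmic factors, by any algorithm with either of the above symmetries (Theorem 3).

Lipschitz smoothness is a borderline case. A histogram with cells of width $h$ supplies about $1/h$ constraints, and the logarithm of the number of Lipschitz functions at resolution $h$ is also of order $1/h$. A direct count therefore fails when the Lipschitz constant is large. We use instead the fact that one function cannot be far from linear at many scales, an idea from quantitative differentiation (Dorronsoro, 1985; Jones, 1990).

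Dynamics have been learned from unordered data by Huang and Schneider (2009), using approximate likelihoods, and by Zeng *et al.* (2023), using distribution matching. The closest rate results concern shuffled regression (Pananjady *et al.*, 2016; Rigollet and Weed, 2018). In particular, Durot and Mukherjee (2024) obtain errors proportional to a vanishing noise level for monotone functions. There the pairing of inputs with outputs is lost, and sorting approximately restores it. Here the pairs are intact, their succession is lost, and no monotonicity is assumed.

The results have limitations. They concern first-order dynamics, and both algorithms store the record. The first algorithm is an exhaustive search with very large constants, so it serves to locate the statistical limit.

## 2. Problem statement

We observe $(x_l,y_l)$, $l=1,\dots,k$, from the system

$$w_l=\lambda w_{l-1}+m(x_l),\qquad y_l=w_l+z_l,\qquad l\in\mathbb Z,\tag{1}$$

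where $w_l$ is stationary. Fix $L\ge2$, put $\gamma=1/L$, and let $|E|$ denote Lebesgue measure. We use the following assumptions.

**A1.** The inputs are i.i.d. on $[0,1]$, with a density $f$ satisfying $1/L\le f\le L$.

**A2.** Both $\sup|m|$ and the total variation of $m$ are at most $L$.

**A3.** $1/L\le|\lambda|\le1-1/L$.

**A4.** The noise is independent of the input, and $Ez_l^2\le\sigma^2$ for a known $\sigma\in[0,1]$. Its correlation structure is arbitrary.

**A5.** (Non-flatness.) $P\{m(x_1)\in E\}\le L|E|^\gamma$ for every Borel set $E$.

For sufficiently large $L$, A2 holds for any piecewise-Lipschitz function, and A5 holds for any piecewise polynomial with no constant piece. Note that $|w_l|\le L^2$. Under A5, $m(x_1)$ has a density $p$. Since $|\{p>T\}|\le1/T$,

$$P\{p(m(x_1))>T\}\le LT^{-\gamma}.\tag{2}$$

An estimate is *$J$-symmetric* if, for some fixed partition of $\{1,\dots,k\}$ into $J$ intervals, it is invariant under permutations of the pairs within each interval. For $J=1$ we call it *symmetric*. The semi-recursive estimate with scale $\lfloor\frac13\log_2l\rfloor$ has $J\le1+\frac13\log_2k$.

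Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$.

**Remark 1.** Regression estimates recover $\mu=m+\lambda Ey_1$ when the noise has mean zero. For a known pole and white noise, the shift is estimated at the rate $k^{-1/2}$ by averaging the outputs. We therefore take $m$ as the target.

## 3. Identification algorithms

If $z_l=0$, the multisets $\{y_l-m(x_l)\}$ and $\{\lambda y_l\}$ differ in at most one element. Both algorithms exploit this identity, and both are symmetric.

Given a cell width $h$, let $e(u)\in\ell^2(\mathbb Z)$ be the unit vector with index $\lfloor u/h\rfloor$. For a function $g$ and a number $\kappa$, define the difference of two Haar histograms

$$S(g,\kappa)=\sum_{l=1}^k\big[e(y_l-g(x_l))-e(\kappa y_l)\big].$$

**Algorithm 1.** Fix $\alpha\in(0,1/2]$ and an integer $D\ge2$, and put $\rho=\sigma+1/k$. For each of the $D^3$ integers $K$ satisfying

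$$D^2\rho\le2^{-K}<2^{D^3}D^2\rho,\tag{3}$$

use the cell width $h=2^{-K}/D$. A *candidate* of scale $K$ is a pair $(g,\kappa)$ such that:

- $g$ is continuous and linear on each dyadic interval of length $2^{-K}$, with $|g|\le L$ and variation at most $L+1$;
- $1/(2L)\le|\kappa|\le1-1/(2L)$;
- $\kappa$ and the knot values of $g$ are multiples of $h/D$.

Accept a candidate if $\|S(g,\kappa)\|^2\le\alpha k/(300L)$. Return as $(\hat m,\hat\lambda)$ the first accepted candidate in a fixed enumeration, or zero if there is none.

**Algorithm 2** (known $\lambda$, estimation point $x$). Put $\ell=\lceil\log k\rceil$ and $h=\ell^2/k$. Let $X_1<\dots<X_n$ be the inputs in $(x,x+h]$, and let $Y_1,\dots,Y_n$ be their outputs.

A *chain* is a sequence $s_1,\dots,s_n\in\{1,\dots,k\}$, with values $v_i=Y_i-\lambda y_{s_i}$. Let $\varepsilon\in[0,1]$ and $\beta\in[-\ell,\ell]$ range over multiples of $1/\ell$. Find the smallest $\varepsilon$ for which some $\beta$ and some chain satisfy

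$$\sum_{i<j}\big|v_{i+1}-v_i-\beta(X_{i+1}-X_i)\big|\le\varepsilon(X_j-x),\qquad j=2,\dots,n.\tag{4}$$

Return $\tilde m(x)=v_1-\beta(X_1-x)$. Break ties by the smallest returned value. Return zero if $n<2$ or there is no solution.

For fixed $\varepsilon$, $\beta$ and $s_1$, it suffices to keep the smallest feasible partial sum for each pair $(j,s_j)$. Algorithm 2 thus runs in polynomial time by dynamic programming.

## 4. Convergence of the algorithms

**Theorem 1.** *For every $L\ge2$ and $\alpha\in(0,1/2]$ there are $D$, $k_0$ and $c_0,C_0>0$ with the following property. If A1–A5 hold, $k\ge k_0$ and $\sigma\le c_0k^{-1/3}$, then with probability at least $1-\alpha$ the output of Algorithm 1 satisfies*

$$|\hat\lambda-\lambda|\le C_0(\sigma+1/k),\qquad\big|\{x:|\hat m(x)-m(x)|>C_0(\sigma+1/k)\}\big|\le\alpha.$$

*Proof.* We choose $D$ at the end, and then take $c_0$ and $k_0$ so that all the scales in (3) satisfy

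$$2^{-K}\le k^{-1/3}.\tag{5}$$

Note that $h\ge D\rho\ge1/k$.

**Number of candidates.** In units of $h/D$, the increments of $g$ form an integer vector of dimension $N=2^K$ with $\ell^1$ norm at most $M=\lceil(L+1)D^2N\rceil$. There are at most $2^N\binom{M+N}{N}$ such vectors, and at most $(2M+1)^2$ choices of $g(0)$ and $\kappa$. The number of candidates of scale $K$ is therefore at most

$$\exp(C2^K\log D).\tag{6}$$

**Some candidate is accepted.** Let $m_K$ be the linear interpolant of $m$ at the multiples of $2^{-K}$. The derivatives $m_K'$ are the partial sums of a Haar series. They form a martingale with $\|m_K'\|_1\le L$. Put

$$H^2=\sum_{K\ge0}(m'_{K+1}-m'_K)^2.$$

The weak-type inequality for the martingale square function (Burkholder, 1973) gives $|\{H>T\}|\le3L/T$.

Almost everywhere, $m_K\to m$ and $|m_{K+1}-m_K|\le2^{-K-1}|m'_{K+1}-m'_K|$. Young's inequality for sequences yields

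$$\sum_{K\ge0}4^K|m-m_K|^2\le H^2.$$

Hence the average of $D2^K|m-m_K|$ over the $D^3$ scales is at most $HD^{-1/2}$. Taking $T=D^{1/4}$, we find a scale in (3) for which

$$\int_0^1\min\{1,|m-m_K|/h\}\,dx\le CD^{-1/4},\qquad\|m-m_K\|_1\le C2^{-K}.\tag{7}$$

The second inequality holds at every scale by A2.

Round $\lambda$ and the knot values of $m_K$ towards zero to multiples of $h/D$. For large $k$ this gives a candidate $(g,\kappa)$, and (7) remains true with $g$ in place of $m_K$. Appendix B shows that

$$E\|S(g,\kappa)\|^2\le Ck\big(D^{-1/4}+k^{-\gamma/3}\log k\big).\tag{8}$$

For large $D$ and $k$, this candidate is accepted with probability at least $1-\alpha/3$.

**A false candidate is rarely accepted.** Choose $C_1$ with $L(2/C_1)^\gamma\le1/2$. Call a candidate *false* if

$$|\kappa-\lambda|>C_1h\quad\text{or}\quad\big|\{|g-m|>(C_1L^2+2)h\}\big|>\alpha.$$

Let $\mathcal T$ be the set of multiples $l$ of 3 in $[3,k]$ with $|z_{l-1}|+|z_l|\le D\rho$. By Markov's inequality, $\mathcal T$ has at least $k/4$ elements with probability at least $1-C/D$. Fix such a noise realization and a false candidate. We prove that

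$$P\{\text{the candidate is accepted}\}\le2e^{-c_1/h},\tag{9}$$

where $c_1>0$ depends on $L$ and $\alpha$, but not on $D$. Put $a=\alpha/L$.

*Resampling.* For $l\in\mathcal T$, let $V_l=\lambda m(x_{l-1})+m(x_l)$. Independently for different $l$, draw a conditionally independent copy $(x'_{l-1},x'_l)$ of $(x_{l-1},x_l)$ given $V_l$. Since $w_l=\lambda^2w_{l-2}+V_l$, this replacement changes only the output at time $l-1$. Primes will denote quantities computed from the copies.

Let $\mathcal F$ be generated by the $V_l$ and the inputs outside these pairs. Given $\mathcal F$, the vector $S$ is a constant plus the sum of the independent vectors

$$\zeta_l=e(y_{l-1}-g(x_{l-1}))+e(y_l-g(x_l))-e(\kappa y_{l-1}),\qquad l\in\mathcal T.$$

The differences $\Delta_l=\zeta_l-\zeta_l'$ are conditionally independent and symmetric. With independent uniform signs $\epsilon_l$, Jensen's inequality gives

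$$P\{\|S\|\le R\}^2\le P\{\|S\|\le R,\ \|S'\|\le R\}\le P\Big\{\Big\|\sum_{l\in\mathcal T}\epsilon_l\Delta_l\Big\|\le2R\Big\}.\tag{10}$$

*One difference.* Condition on all inputs and copies up to time $l-3$. Each of the six arguments of $e$ in $\Delta_l$ equals $b\,m(x_{l-2})$ plus a variable independent of $x_{l-2}$, where $b\in\{\lambda,\lambda^2,\kappa\lambda\}$. By A5, each falls in a given set $E$ with probability at most $C|E|^\gamma$.

The coordinate of $\Delta_l$ at the cell containing $\kappa y_{l-1}$ is negative unless one of the following three points is within $h$ of $\kappa y_{l-1}$.

(i) The point $y_{l-1}-g(x_{l-1})$. Its difference from $\kappa y_{l-1}$ contains $m(x_{l-2})$ with coefficient $(1-\kappa)\lambda$. The probability is at most $Ch^\gamma$.

(ii) The point $\kappa y'_{l-1}$. This requires $|v-v'|\le2Lh$, where $v=m(x_{l-1})$ and $v'=m(x'_{l-1})$. Given $V_l$ and $v$, the density of $v'$ is $p(v')p(V_l-\lambda v')/p_V(V_l)$, where $p_V$ is the density of $V_l$. By (2) and $|V_l|\le2L$, this expression exceeds $T^3$ with probability at most $2LT^{-\gamma}+4L/T$. The remaining values of $v'$ contribute at most $4LhT^3$. Taking $T=h^{-1/4}$ bounds the probability by $Ch^{\gamma/4}$.

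(iii) The point $y_l-g(x_l)$. The difference is

$$(\lambda-\kappa)w_{l-1}+(m-g)(x_l)+z_l-\kappa z_{l-1}.$$

If $|\kappa-\lambda|>C_1h$, then A5 applied to $m(x_{l-1})$ shows that its modulus exceeds $h$ with probability at least $1/2$. Otherwise it exceeds $h$ whenever $|(m-g)(x_l)|>(C_1L^2+2)h$, which has probability at least $a$.

Thus, for large $k$, $\Delta_l\ne0$ with conditional probability at least $3a/4$.

*Selection.* Go through $\mathcal T$ in increasing order. Call a cell *full* if it belongs to the supports of at least $Bkh$ previously selected vectors, where $B\ge1$. Select $\Delta_l$ if it is nonzero and its support contains no full cell.

There are at most $k/3$ vectors, each supported on at most six cells. The full cells therefore have total length at most $2/B$. For a sufficiently large $B=B(L,\alpha)$, each vector is selected with conditional probability at least $a/2$. By comparison with a binomial variable, at least $ak/16$ vectors are selected, except with probability $e^{-ak/64}$.

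Let $A$ be the matrix whose columns are the selected vectors. Its columns have $\ell^1$ norm at most 6, and its rows have $\ell^1$ norm at most $3(Bkh+1)\le6Bkh$. On the above event,

$$\|A\|_{\rm HS}^2\ge ak/16,\qquad\|A\|_{\rm op}^2\le36Bkh.$$

We use the following small-ball inequality (Latała *et al.*, 2007; Rudelson and Vershynin, 2013). For a fixed nonzero matrix $A$, a fixed vector $u$ and independent uniform signs $\epsilon$,

$$P\{\|A\epsilon-u\|<\tfrac12\|A\|_{\rm HS}\}\le2\exp\big(-c\|A\|_{\rm HS}^2/\|A\|_{\rm op}^2\big),$$

where $c$ is an absolute constant. Apply it in (10), conditionally on all the $\Delta_l$ and on the signs of the unselected vectors. For $R^2=ak/300$ we have $2R<\frac12\|A\|_{\rm HS}$. Since $1/h\le k$, this proves (9).

**Conclusion.** By (6) and (9), the conditional probability of accepting any false candidate is at most

$$2\sum_K\exp\big(2^K(C\log D-c_1D)\big).$$

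For sufficiently large $D$, this tends to zero by (5). Enlarging $D$ also makes the exceptional probability for the noise at most $\alpha/3$. With probability at least $1-\alpha$, the algorithm therefore returns a candidate that is not false. Since $h\le2^{D^3}D\rho$, the theorem follows. ∎

### 4.1. Pointwise rate

Without external noise, non-flatness is not needed for a fixed piecewise-Lipschitz nonlinearity.

**Theorem 2.** *Let A1–A3 hold, let $z_l=0$, and let $\lambda$ be known. If $m$ is piecewise-Lipschitz with finitely many pieces, then for almost every $x\in[0,1]$ Algorithm 2 satisfies*

$$k\,|\tilde m(x)-m(x)|\to0\quad\text{in probability}.$$

*Proof.* See Appendix C. ∎

This convergence is not uniform in $m$, as the next section shows.

## 5. Lower bound

We first measure how much a shuffled record differs from the output of the equivalent memoryless system. Han and Niles-Weed (2024) give bounds of this kind for shuffled independent observations. Our observations are dependent, and we use sequential exposure, as in the entropy proof of Bregman's theorem by Radhakrishnan (1997).

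**Lemma 1.** *Let A1–A3 hold, and let the noise be i.i.d. $N(0,\sigma^2)$, $\sigma>0$, independent of the input. Let $Q_m$ be the law of one pair. Let $P_m$ be the law of the record after independent uniform permutations within $J$ intervals. Then, with $\Gamma=L^3/\sigma$,*

$$\mathrm{KL}(P_m\,\|\,Q_m^{\otimes k})\le J\Gamma\big(1+\log(1+k/\Gamma)\big).$$

*Proof.* Put $r_l=\lambda w_{l-1}$ and $u_l=y_l-m(x_l)=r_l+z_l$. Let $\varphi$ be the noise density, and let $\bar\varphi(u)=E\varphi(u-r_l)$. Define

$$b_{ls}=\varphi(u_s-r_l)/\bar\varphi(u_s),\qquad B_l=\sum_sb_{ls},$$

where $s$ runs from $l$ to the end of the interval containing $l$. Let $n_l$ be the number of terms in this sum.

Given $w_0$, the ordered record has density $\mathcal L=\prod_lb_{ll}$ with respect to $Q_m^{\otimes k}$. The shuffled record has density $\bar{\mathcal L}$, the average of $\mathcal L$ over the $\prod_ln_l$ allowed orderings. The posterior probability of the true ordering is $\mathcal L/(\bar{\mathcal L}\prod_ln_l)$.

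The product $\prod_l(b_{ll}/B_l)$ also defines a probability distribution on orderings. Indeed, $r_l$ is determined by $w_0$ and the pairs already placed, and the next pair can be drawn with probability proportional to $b_{ls}$. Gibbs' inequality, followed by Jensen's inequality, gives

$$E\log\bar{\mathcal L}\le\sum_lE\log(B_l/n_l)\le\sum_l\log(EB_l/n_l).\tag{11}$$

For $j\ge0$, write $u_{l+j}=\lambda^jr_l+W_j+z_{l+j}$, where the three terms are independent and $W_0=0$. The conditional density of $u_{l+j}$ given $r_l$ is at most

$$\psi_j(u)=E\sup_{|t|\le L^2|\lambda|^j}\varphi(u-W_j-t).$$

Therefore

$$Eb_{l,l+j}\le\int\psi_j(u)\frac{E\varphi(u-r_l)}{\bar\varphi(u)}\,du=\int\psi_j\le1+\frac{L^2|\lambda|^j}{\sigma}.$$

Hence $EB_l\le n_l+\Gamma$. Each interval contributes to (11) at most

$$\int_0^k\log(1+\Gamma/t)\,dt\le\Gamma+\Gamma\log(1+k/\Gamma).$$

Convexity of the divergence removes the conditioning on $w_0$. ∎

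**Theorem 3.** *Let the input be uniform on $[0,1]$, let $\lambda$ be known and satisfy A3, and let the noise be i.i.d. $N(0,\sigma^2)$, $0\le\sigma\le1$, independent of the input. Put*

$$\tau=\frac1k+\min\Big\{k^{-1/3},\ \frac{\sigma}{J\log(2+k\sigma)}\Big\}.$$

*For every $J$-symmetric estimate $\hat m$ there is a Lipschitz function $m$, with $m(0)=0$ and $1/2\le m'\le3/2$, such that*

$$P\Big\{\big|\{x:|\hat m(x)-m(x)|>c\tau\}\big|>1/16\Big\}\ge1/2.$$

*Proof.* Let $N\ge32$, and let $\theta$ be uniform on $\{-1,1\}^N$. On the $j$-th interval of length $1/N$, put

$$m_\theta(x)=x+\tfrac12\theta_j\operatorname{dist}(x,N^{-1}\mathbb Z).$$

These functions satisfy A2 and A5. They are within $1/(4N)$ of $m_0(x)=x$.

**One pair.** Let $q_\theta(\cdot\,|x)$ and $q_0(\cdot\,|x)$ be the densities of $w_0$ given $x_0=x$ under $m_\theta$ and $m_0$. We claim that

$$\big|\sqrt{q_\theta}-\sqrt{q_0}\big|\le C/N.\tag{12}$$

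A nonnegative function $F$ on $\mathbb R$ with Lipschitz derivative satisfies Glaeser's inequality $(F')^2\le2\|F''\|_\infty F$, so $\sqrt F$ is Lipschitz. Suppose that $U$ has such a density, that $(V,V')$ is independent of $U$, and that $|V-V'|\le\delta$. By Minkowski's inequality, the square roots of the densities of $U+V$ and $U+V'$ differ by $O(\delta)$.

We apply this observation twice to $w_0=\sum_{i\ge0}\lambda^im_\theta(x_{-i})$. First replace $m_\theta$ by $m_0$ in the terms $i\le3$. Here $U$ is the sum over $i\ge4$, which has a smooth density by Appendix A. Then replace $m_\theta$ in the terms $i\ge4$. Here $U=\sum_{i=1}^3\lambda^ix_{-i}$, whose density is a quadratic spline with Lipschitz derivative. This proves (12).

Let $q$ be the conditional density proportional to $q_0+N^{-2}$ on $[-L^2,L^2]$. Then $|\sqrt{q_\theta}-\sqrt q|\le C/N$ and $\sqrt q\ge c/N$, so

$$\int(q_\theta-q)^2/q\le C/N^2.\tag{13}$$

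Let $Q$ be the law of a pair obtained from $q$ by adding the external noise. By (13) and data processing, $\mathrm{KL}(Q_{m_\theta}\|Q)\le C/N^2$.

**The whole record.** Let $I$ be the mutual information between $\theta$ and the shuffled record. Each pair has marginal law $Q_{m_\theta}$. For $\sigma>0$, Lemma 1 therefore gives

$$I\le E_\theta\Big[\mathrm{KL}(P_{m_\theta}\|Q_{m_\theta}^{\otimes k})+k\,\mathrm{KL}(Q_{m_\theta}\|Q)\Big]\le\frac{CJ\log(2+k\sigma)}{\sigma}+\frac{Ck}{N^2}.$$

The ordered record is a function of $w_0$, the inputs, the noise and at most $k$ signs $\theta_j$. By (13), we thus also have $I\le C+k\log2$ for every $\sigma\ge0$. Taking $N=\lceil C'/\tau\rceil$ with $C'$ sufficiently large ensures that $I\le N/32$.

**Decoding.** Define $\hat\theta_j$ as the prevailing sign of $\hat m(x)-x$ on the middle half of the $j$-th interval. There $|m_\theta(x)-x|\ge1/(8N)$. If $|\hat m-m_\theta|\le1/(10N)$ outside a set of measure at most $1/16$, then at most $N/4$ signs are decoded incorrectly.

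A Hamming ball of radius $N/4$ has prior probability at most $e^{-N/8}$. By Fano's inequality, the above event has probability at most $8(I+\log2)/N<1/2$. Some value of $\theta$ therefore has the stated property. ∎

Say that an estimate has *accuracy* $r$ over a class if, for every system in it, $|\{|\hat m-m|>r\}|\le\alpha$ with probability at least $1-\alpha$.

**Corollary 1.** *Fix $\alpha\le1/16$ and a known pole. Let $R_k$ be the infimum of the accuracies of symmetric estimates under A1–A5, with white Gaussian noise of variance $\sigma^2$. For large $k$, with constants depending only on $L$ and $\alpha$,*

$$c\Big(\frac1k+\min\Big\{k^{-1/3},\frac{\sigma}{\log(2+k\sigma)}\Big\}\Big)\le R_k\le C\Big(\frac1k+\min\{k^{-1/3},\sigma\}\Big).$$

*Proof.* By Theorems 1 and 3, it remains to attain accuracy $Ck^{-1/3}$ when $\sigma>c_0k^{-1/3}$. Use the batch Haar estimate with $2^K\asymp k^{1/3}$, and subtract $\lambda$ times the mean output. With probability tending to one, every cell contains at least $k2^{-K}/(2L)$ inputs. The centered disturbances summed over a cell have variance at most $Ck2^{-K}$ (Śliwiński *et al.*, 2013, Appendix B). The oscillations of $m$ within cells contribute at most $L2^{-K}$ to the $L^1$ error. Markov's inequality completes the proof. ∎

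## 6. Conclusions

For first-order dynamics, non-flat nonlinearities of bounded variation and white Gaussian noise of level $k^{-s}$, the best error exponent available from unordered pairs is

$$\min\{1,\max\{s,1/3\}\}.$$

By Theorem 3, the exponent is unchanged if each pair carries the scale index used by the semi-recursive Haar algorithm. The exponent $1/3$ is thus optimal among algorithms with that symmetry exactly when $s\le1/3$. The logarithmic gap in Corollary 1, an efficient algorithm for noisy data, and higher-order dynamics remain open.

## Appendix A. Smoothness of the output density

We show that, under A1–A3 and A5, the density of $w_l$ and its first two derivatives are bounded by $C$.

Put $\delta=L^{-4}\le|\lambda|^4$. By (2), there is $T\le C$ such that $p_1=p\mathbf 1\{p\le T\}$ satisfies $\|p-p_1\|_1\le\delta/2$. The Fourier transform $\hat p_1$ is $L$-Lipschitz, and $\int|\hat p_1|^2\le2\pi T$. Consequently, a $1/L$-separated set contains at most $C$ frequencies at which $|\hat p_1|>\delta/2$. It thus contains at most $C$ frequencies at which $|\hat p|>\delta$.

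For $|\omega|\ge1$, the frequencies $\lambda^i\omega$ of modulus at least one are $1/L$-separated. There are at least $\log|\omega|/\log(1/|\lambda|)$ of them. Hence the characteristic function of $w_l$ has modulus

$$\prod_{i\ge0}|\hat p(\lambda^i\omega)|\le C|\omega|^{-4}.$$

Fourier inversion proves the assertion.

## Appendix B. Proof of (8)

Put $\eta_l=e(y_l-g(x_l))-e(\kappa y_{l-1})$. Then $\|S-\sum_{l=1}^k\eta_l\|\le2$. The two arguments in $\eta_l$ differ by at most

$$d_l=L^2h/D+|(m-g)(x_l)|+|z_l|+|z_{l-1}|.$$

We bound $E\langle\eta_l,\eta_{l+j}\rangle$ in three ranges of $j$.

**Lags 0 and 1.** If $\eta_l\ne0$, then $\kappa y_{l-1}$ is within $d_l$ of $h\mathbb Z$. Given the noise and $x_l$, this variable has a bounded density on an interval of bounded length, by Appendix A. Using (7) and $\sigma\le h/D$, we obtain

$$P\{\eta_l\ne0\}\le CE\min\{1,d_l/h\}\le CD^{-1/4}.$$

These lags contribute at most $CkD^{-1/4}$.

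**Lags $2\le j\le4L\log k$.** Each argument in $\eta_{l+j}$ contains $m(x_{l+j-1})$ with coefficient $\lambda$ or $\kappa$. This variable is independent of the remaining terms and of $\eta_l$. By A5, $|E\langle\eta_l,\eta_{l+j}\rangle|\le Ch^\gamma$. By (5), the total contribution is at most $Ck^{1-\gamma/3}\log k$.

**Lags $j>4L\log k$.** In $\eta_{l+j}$, replace the state $w_l$ by an independent copy. Both arguments move by at most $Ck^{-4}$, so the vector changes with probability at most $Ck^{-4}/h\le Ck^{-3}$. Given the noise, the new vector has the same law and is independent of $\eta_l$. With $\bar\eta_l=E(\eta_l\,|\,z)$, it follows that

$$E\langle\eta_l,\eta_{l+j}\rangle=E\langle\bar\eta_l,\bar\eta_{l+j}\rangle+O(k^{-3}).$$

Given the noise and $x_l$, the two arguments in $\eta_l$ are translates of $\lambda w_{l-1}$ and $\kappa w_{l-1}$. By Appendix A, their densities differ by at most $Cd_l$ in both $L^1$ and $L^\infty$. Writing $\bar d_l=E(d_l\,|\,z)$, we get

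$$\|\bar\eta_l\|^2\le\|\bar\eta_l\|_1\|\bar\eta_l\|_\infty\le Ch\bar d_l^{\,2}.$$

By (7), $E\bar d_l^{\,2}\le C4^{-K}$. By (5), the long lags contribute at most $Ck^2h4^{-K}+C\le Ck/D+C$. Adding the three contributions proves (8).

## Appendix C. Proof of Theorem 2

Constants in this appendix may depend on the system and on $x$. Let $x\in(0,1)$ be a Lebesgue point of $m'$ lying inside one of the pieces. Let $t_i$ be the time at which $X_i$ occurs. Call $s_i$ *true* if $s_i=t_i-1$, and put

$$d_i=v_i-m(X_i)=\lambda(y_{t_i-1}-y_{s_i}).$$

With probability tending to one, all $t_i\ge2$. The true chain then satisfies (4) with some $\varepsilon\le\varepsilon_k$, where $\varepsilon_k\to0$ is deterministic. We may also assume that

$$\int_x^{x+u}|m'-m'(x)|\le\varepsilon_ku,\qquad0<u\le h.$$

**Case 1: $m$ is not piecewise constant.** There is a set of positive measure, separated from $x$, on which $m'\ne0$. By the area formula, $m$ maps the input measure on this set to an absolutely continuous measure. Thus, given that $x_l\notin(x,x+h]$, we can generate $m(x_l)$ by drawing it, with a fixed positive probability, from a fixed bounded density. Mark the times at which this happens.

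Let $t_i-1-g_i$ be the last marked time before $t_i$, and let $U_i$ be the value drawn then. Given $\delta>0$, binomial and geometric tail bounds provide $M$ such that, for large $k$, the following hold with probability at least $1-\delta$:

- $\ell^2/M\le n\le M\ell^2$, and $X_j-x\le Mj/k$ for every $j$;
- $X_{\lceil2n/3\rceil}-X_{\lfloor n/3\rfloor}\ge h/M$;
- the times $t_i$ exceed $3\ell^2$ and are more than $3\ell^2$ apart;
- $\max_ig_i\le\sqrt\ell$, and $g_1+\dots+g_j\le Mj$ for every $j$.

On this event, condition on the marks and on all inputs except those producing $U_1,\dots,U_n$. Constants may now depend on $M$. We have

$$y_s=\text{const}+\sum_ic_{si}\lambda^{g_i}U_i,\qquad c_{si}=\lambda^{s-t_i+1}\mathbf 1\{s\ge t_i-1-g_i\}.$$

Say that $s$ is *near* $i$ if $|s-t_i|\le\ell^2$, and *remote* if it is near no index. If $s$ is not near $i$, then $|c_{si}|\le|\lambda|^{\ell^2}$.

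*Non-remote entries.* Take $i\ne j$ and non-remote $s,s'$ with $s\ne t_i-1$. Consider

$$F=y_{t_i-1}-y_s-y_{t_j-1}+y_{s'}.$$

If neither $s$ nor $s'$ is near $j$, the coefficient of $\lambda^{g_j}U_j$ is $-1+o(1)$. Otherwise at most one of them is near $i$. The coefficient of $\lambda^{g_i}U_i$ is then $1$, $1-c_{si}$ or $1+c_{s'i}$, up to $o(1)$. Each of these numbers has modulus at least $1-|\lambda|$. Hence

$$P\{|F|\le k^{-1/2}\}\le Ck^{-1/2}|\lambda|^{-\sqrt\ell}.$$

There are only $\ell^{O(1)}$ such forms, so with probability tending to one all exceed $k^{-1/2}$ in modulus. On the other hand, (4) implies $|d_i-d_j|\le C\ell h$. It follows that if the selected chain has two non-remote entries, then all its non-remote entries are true.

*Remote entries.* Fix remote $s_i$ for $i$ in a set $I$. The matrix expressing $(d_i/\lambda)_{i\in I}$ in terms of $(\lambda^{g_i}U_i)_{i\in I}$ is the identity up to entries of size $2|\lambda|^{\ell^2}$. Thus $(d_i)_{i\in I}$ has a density bounded by $C^{\max I}$.

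Let $q=\lfloor n/7\rfloor$. If $q+1$ consecutive entries are remote, then (4) confines their $q$ differences to an $\ell^1$ ball of radius $\varepsilon_kMn/k$, with center determined by $\beta$. The remaining coordinate is bounded. Summing over the starting index, $\beta$ and the entries, the probability of this event is at most

$$n(2\ell^2+1)k^{q+1}C^n\frac{(2\varepsilon_kMn/k)^q}{q!}\le k^2(C'\varepsilon_k)^q\to0.$$

Therefore the first and last thirds of the chain both contain non-remote entries, and all such entries are true. Comparing one from each of these thirds gives $|\beta-m'(x)|\le2M\varepsilon_k$. Hence

$$\sum_{i<j}|d_{i+1}-d_i|\le C\varepsilon_kj/k\quad\text{for every }j.$$

Suppose that the first true entry has index $j+1\ge2$. Then $s_1,\dots,s_j$ are remote and $d_{j+1}=0$. The vector $(d_1,\dots,d_j)$ lies in a fixed set of volume at most $(C\varepsilon_kj/k)^j/j!$. Summing over the $k^j$ choices and over $j$ bounds the probability by $\sum_{j\ge1}(C'\varepsilon_k)^j\to0$.

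Thus, with conditional probability tending to one, $v_1=m(X_1)$ and $|\tilde m(x)-m(x)|\le C\varepsilon_k/k$. Since $\delta$ was arbitrary, the assertion follows.

**Case 2: $m$ is piecewise constant.** For large $k$, $m$ is constant on $[x,x+h]$, and the true chain satisfies (4) with $\varepsilon=0$. The selected chain therefore has $d_{i+1}-d_i=\beta(X_{i+1}-X_i)$.

Given the outputs and the set of times $\{t_i\}$, the inputs at these times have a joint density. Only finitely many values of $\beta$ and of the $d_i$ are possible. Almost surely, then, $\beta=0$ and all the $d_i$ are equal. If $m$ is constant almost everywhere, they are zero.

Otherwise $w_0$ has no atoms. Indeed, by Lévy's theorem, a convergent series of independent variables can have an atom only if the product of their largest atom masses is positive. Since $w_0$ is independent of $x_1,\dots,x_k$, equality of the $d_i$ almost surely forces equality of the coefficients $\lambda^{t_i-1}-\lambda^{s_i}$ of $w_0$ in $d_i/\lambda$.

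For $a\ne b$, the modulus of $\lambda^a-\lambda^b$ lies between $(1-|\lambda|)|\lambda|^{\min(a,b)}$ and $2|\lambda|^{\min(a,b)}$. A nonzero number therefore has at most $C$ representations of this form. The $t_i$ are distinct and $n\to\infty$ in probability, so the common coefficient is zero with probability tending to one. The chain is then true, and $\tilde m(x)=m(x)$. ∎
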